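\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp Confidence Multipliers for Prescribed-Time Safety Filters with Mat\'ern Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prescribed-time safety filter of Huang et al.\ guards against the error of a Gaussian process model with a margin of $\sqrt\beta$ posterior standard deviations. We determine how small $\beta$ can be, to leading order as the data set grows, for a Mat\'ern prior with Lipschitz samples and noisy data on a grid. Write $\beta\sim2\kappa\log(1/b)$, where $b$ is the posterior correlation length. An error bound over the whole domain needs $\kappa$ to be at least the state dimension. We prove that $\kappa>1$ suffices for every causal nominal controller with bounded inputs, as long as the filter is feasible and the state stays in the domain. An example shows that the constant $1$ is optimal for causal controllers. For one barrier $h$, unconstrained inputs and a Lipschitz nominal feedback whose exact-model trajectory ends by sliding along the boundary, the threshold drops to $\frac12\|\nabla h\|_2^2/\|\nabla h\|_1^2\le\frac12$, evaluated at the terminal state. Above it, the probability of safety tends to one. Below it, that probability tends to zero if the state is still moving at the deadline. The factor $\frac12$ comes from the quadratic blow-up of the gain, and a blow-up of order $k>1$ replaces it by $1-1/k$.
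\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{ safety} filter that relies on a learned model must leave room for the error of that model. With a Gaussian process (GP), this room is usually a multiple $\sqrt\beta$ of the posterior standard deviation. A large multiplier makes the filter intervene early and can make it infeasible, while a small one lets the state cross the barrier. It is therefore natural to ask for the smallest multiplier that keeps the closed loop safe.

Prescribed-time safety (PTSf) requires a constraint to hold only on a finite window. Abel et al.\ \cite{abel} enforce it for known dynamics with control barrier functions (CBFs) whose gains blow up at the deadline, building on the prescribed-time regulators of \cite{song}. Huang et al.\ \cite{huang} extend this design to unknown dynamics and to recovery from unsafe states. They take the multiplier from the uniform error bound of \cite{lederer}, which is proportional to the state dimension, and they point to the resulting conservatism as a cause of infeasibility.

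Uniform bounds are the standard tool in GP-based safe control \cite{jagtap}, and they have been developed and sharpened under various assumptions \cite{srinivas,fiedler,wang,teutsch}. All of them control the error at every state, although a trajectory visits very few. Other methods impose the barrier inequality with a given probability at each sampled state \cite{khojasteh}, or bound finite-horizon reachable sets by sampling models \cite{prajapat}. For a fixed curve, the required multiplier follows from classical extreme value theory \cite{leadbetter}. A closed-loop trajectory, however, depends on the very error that is to be bounded. We know of no earlier matching upper and lower bounds on the multiplier of a prescribed-time filter.

This paper gives such bounds for the filter of \cite{huang}, with a Mat\'ern prior and data on a fine grid. We write $\beta\sim2\kappa\log(1/b)$, where $b$ is the posterior correlation length, and call $\kappa$ the effective dimension. Uniform bounds need $\kappa$ to be at least the state dimension (Lemma~\ref{lem:sup}). For causal nominal controllers and trajectories of bounded length, the worst-case threshold is exactly $1$ (Theorem~\ref{thm:causal}). For a Lipschitz nominal feedback whose exact-model trajectory ends by sliding along the boundary, it is at most $\frac12$, and we find its exact value when the state is still moving at the deadline (Theorem~\ref{thm:feedback}).

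The fraction has a simple origin. A filter with gain $\varphi$ averages the model error over a time $1/\varphi$, whereas the error along a moving trajectory changes over a time $b$. The filter therefore meets about
\[
\int_0^T\min\{\varphi(t),1/b\}\,dt
\]
independent errors before the deadline $T$. For $\varphi\asymp(T-t)^{-2}$, this number is of order $b^{-1/2}$.

Section~\ref{sec:setting} describes the model and the filter. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{System Description}
As in \cite{huang}, the plant is
\begin{equation}\label{eq:sys}
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(x)+g(x)u+d(x),
\end{equation}
with $x_i\in\R^m$ and $u\in\U\subseteq\R^m$. The state $x$ lies in a compact box $\X\subset\R^D$, where $D=mn$. The safe set is $\{h(x_1)\ge0\}$, and we put $p(x)=\nabla h(x_1)$. The Euclidean norm is $|\cdot|$.

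\begin{assumption}\label{a:sys}
The known functions $f$ and $g$ are Lipschitz on $\X$, $g$ is nonsingular, and $h\in C^{n+1}(\R^m)$.
\end{assumption}

\begin{assumption}\label{a:prior}
The components $d_j$ are independent centered Gaussian fields with covariance $\int e^{\mathrm i\omega\cdot(x-x')}S(\omega)\,d\omega$, where
\[
S(\omega)=S_0(l^{-2}+|\omega|^2)^{-s},\qquad s=\nu+D/2,\quad \nu>1 .
\]
\end{assumption}

This is the Mat\'ern prior. The condition $\nu>1$ makes its samples $C^1$, which provides the Lipschitz continuity required in \cite{huang}.

\begin{assumption}\label{a:data}
The data are the values of $d$, plus independent $\mathcal N(0,\sigma_o^2I)$ noise with $\sigma_o>0$, at the $N$ points of $a\mathbb Z^D\cap\X^+$. Here $\X^+$ is a fixed box that contains $\X$ in its interior.
\end{assumption}

Let $\mu$ be the posterior mean and $\sigma$ the posterior standard deviation of one component. The error $e=d-\mu$ is Gaussian and independent of the data. All limits are taken as $a\to0$, that is, $N\to\infty$, with the same $d$ for every $N$. Define $b$, $L$ and $\bar\sigma$ by
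\begin{gather*}
S_0b^{2s}=S_{\mathrm n}:=\sigma_o^2(a/2\pi)^D,\qquad L=\log(1/b),\\
\bar\sigma^2=S_0Jb^{2\nu},\qquad J=\int_{\R^D}(1+|z|^{2s})^{-1}dz .
\end{gather*}
Then $b\asymp N^{-1/(2\nu+D)}$ and $a/b\to0$. A statement holds \emph{with high probability} (w.h.p.) on an event $\mathcal E$ if the probability that $\mathcal E$ occurs and the statement fails tends to zero. This property is preserved under countable unions of events.

\subsection{Prescribed-Time Safety Filter}
Fix a deadline $T>0$, gains $c_1,\dots,c_n>0$, and
\begin{equation}\label{eq:phi}
\varphi(t)=\Big(\frac{T}{T-t}\Big)^k+\alpha t^2,\qquad k>1,\quad\alpha\ge0 .
\end{equation}
The blow-up function of \cite{huang} is the case $k=2$. Note that $\varphi\ge1$ is increasing, $|\varphi^{(j)}|\le C_j\varphi^{j+1}$, and $\dot\varphi/\varphi^2\to0$ as $t\to T$. Along solutions of \eqref{eq:sys}, set
\begin{equation}\label{eq:chain}
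h_1=h,\qquad h_{i+1}=\dot h_i+c_i\varphi h_i,\quad i=1,\dots,n .
\end{equation}
Let $h_{n+1}^*$ be $h_{n+1}$ with $d$ replaced by $\mu$, minus the margin $\|p\|_1\sqrt\beta\,\sigma$. The filter solves the quadratic program (QP)
\begin{equation}\label{eq:qp}
\min_{u\in\U}|u-u_{\mathrm{nom}}|^2\quad\text{subject to}\quad h^*_{n+1}\ge0 .
\end{equation}
This is the filter of \cite{huang} without the discretization term in its error bound. Its constraint is equivalent to
\begin{equation}\label{eq:xi}
h_{n+1}\ge\xi:=p\cdot e+\|p\|_1\sqrt\beta\,\sigma .
\end{equation}

\begin{definition}
The start is \emph{safe} if $h_i(0)>0$ for $i=1,\dots,n$. A run is \emph{PTSf} if it exists in $\X$ on $[0,T)$ and $h\ge0$ throughout. It \emph{recovers} if $x(T^-)$ exists and $h\ge0$ there.
\end{definition}

The gain rule of \cite{huang} makes every start with $h>0$ safe in this sense.

\begin{definition}
A sequence of multipliers has \emph{effective dimension} $\kappa\in[0,\infty)$ if $\beta/(2L)\to\kappa$.
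\end{definition}

Our aim is to find the least effective dimension that preserves safety.

\section{Least Confidence Multipliers}\label{sec:main}

\subsection{Structure of the Posterior Error}
We first show that the normalized error $\bar e=e/\bar\sigma$ is the sum of a field with dependence range $O(b)$ and a small \emph{independent} remainder. The proof combines the spectral analysis of kriging \cite{stein}, the equivalent kernel \cite{sollich} and covariance tapering \cite{furrer}.

\begin{lemma}\label{lem:post}
Let Assumptions~\ref{a:prior} and~\ref{a:data} hold.

(a) Uniformly on $\X$, we have $\sigma/\bar\sigma\to1$ and $\Var(\bar e_j(x)-\bar e_j(x'))\le C|x-x'|^2/b^2$.

(b) For each $\epsilon\in(0,1)$ there is $R$ such that, for large $N$, the field $\bar e$ has the law of $G+r$. Here $G$ and $r$ are independent centered Gaussian $C^1$ fields with i.i.d.\ components. The field $G$ is stationary, $\Var G_j=1-\epsilon$, and its covariance vanishes at distances $\ge Rb$. On $\X$, $\Var r_j\le2\epsilon$, and both fields obey the increment bound in (a).
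\end{lemma}

\begin{proof}
For a summable discrete signed measure $w$, write $\hat w(\omega)=\int e^{\mathrm i\omega\cdot x}dw(x)$. Let $Q=[-\pi/a,\pi/a]^D$. The posterior mean is the best linear predictor. By Parseval's identity, every finitely supported $\pi_0$ therefore satisfies
\begin{equation}\label{eq:var}
\Var\!\int e_j\,d\pi_0=\min_w\Big\{\int S|\hat\pi_0-\hat w|^2+S_{\mathrm n}\int_Q|\hat w|^2\Big\},
\end{equation}
where $w$ ranges over measures on the data points.

\emph{Lower bound.} Fix $\delta\in(0,1)$. Let $B=(1-\delta)S_{\mathrm n}$ on $Q$ and $B=S/\delta$ off $Q$. For $\omega\in Q$,
\[
\sum_{\iota\in\mathbb Z^D\setminus\{0\}}S(\omega+2\pi\iota/a)\le Ca^{2s}=o(S_{\mathrm n}).
\]
Since $\hat w$ is periodic, $S_{\mathrm n}\int_Q|\hat w|^2\ge\int_{\R^D}B|\hat w|^2$ for large $N$. Pointwise,
\[
S|\hat\pi_0-\hat w|^2+B|\hat w|^2\ge\frac{SB|\hat\pi_0|^2}{S+B}\ge(1-\delta)\frac{SS_{\mathrm n}|\hat\pi_0|^2}{S+S_{\mathrm n}} .
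\]
Substitute $\omega=z/b$ and put $S_*(z)=J^{-1}(1+|z|^{2s})^{-1}$. As $\delta$ is arbitrary, we obtain, uniformly in $\pi_0$,
\begin{equation}\label{eq:dom}
\Var\!\int\bar e_j\,d\pi_0\ge(1-o(1))\int S_*(z)|\hat\pi_0(z/b)|^2dz .
\end{equation}

\emph{Upper bound.} Choose a real even $\psi\in C_c^\infty$ that equals $1$ near the origin and satisfies
\[
\int\big(|z|^{-2s}(1-\psi)^2+\psi^2\big)\,dz\le(1+\delta)J .
\]
This is possible because the pointwise minimum of the integrand is $(1+|z|^{2s})^{-1}$. Let $\pi_0$ be a unit mass at $x\in\X$, or a difference of unit masses at $x,x'\in\X$. Take $w$ on $a\mathbb Z^D$ with $\hat w(\omega)=\psi(b\omega)\hat\pi_0(\omega)$ on $Q$.

For a unit mass, the weight at a grid point $x^\circ$ is $(a/b)^D$ times a fixed Schwartz function of $(x-x^\circ)/b$. The weights outside $\X^+$ and their gradients in $x$ thus have total mass smaller than any power of $b$, and can be discarded. In \eqref{eq:var}, the region $Q$ contributes at most $(1+\delta)\bar\sigma^2$, and its complement contributes $O(a^{2\nu})=o(\bar\sigma^2)$.

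For a difference, $|\hat\pi_0|$ and $|\hat w|$ are at most $C|\omega||x-x'|$. Because $\nu>1$, the two regions contribute $O(b^{2\nu-2})|x-x'|^2$ and $O(a^{2\nu-2})|x-x'|^2$. Together with \eqref{eq:dom}, this proves (a).

\emph{Decomposition.} Let $K_*$ be the covariance with spectral density $S_*$. Let $\chi$ be a smooth covariance supported in the unit ball, with $\chi(0)=1$. Its spectral density $S_\chi$ is a Schwartz probability density. The function $(1+|z|^{2s})^{1/(2s)}$ is $1$-Lipschitz and at least $1$, so $S_*(z-y)\le(1+|y|)^{2s}S_*(z)$. Hence the spectral density of $K_*(\cdot)\chi(\cdot/R)$ is at most
\[
S_*(z)\int(1+|y|/R)^{2s}S_\chi(y)\,dy ,
\]
and the integral tends to $1$ as $R\to\infty$. Give $G_j$ the covariance $(1-\epsilon)K_*(\frac{x-x'}b)\chi(\frac{x-x'}{Rb})$. By \eqref{eq:dom}, for $R$ and then $N$ large, the covariance of $\bar e_j$ minus that of $G_j$ is positive semidefinite. Take this difference as the covariance of $r_j$.

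The variance and increment bounds follow from (a). Both covariances are dominated by that of $d_j/\bar\sigma$, so Kolmogorov's criterion applied to the mean-square derivatives gives $C^1$ versions.
\end{proof}

We use one standard inequality. Let $X$ be a continuous centered Gaussian field with $m$ i.i.d.\ components, on a convex subset of $\R^j$ of diameter at most $\Lambda$, where $\Lambda\ge1$. Suppose that each component has standard deviation at most $v\le C_0$, and increments with standard deviation at most $C_0|z-z'|$. Then, for $t\ge0$,
\begin{equation}\label{eq:borell}
\Pr\{\sup|X|>C_1+vt\}\le C_1\Lambda^je^{-t^2/2},
\end{equation}
with $C_1=C_1(j,m,C_0)$. Indeed, cover the domain by $O(\Lambda^j)$ unit cubes. On each cube, apply Dudley's bound and the Borell--TIS inequality \cite[Ths.~1.3.3 and~2.1.1]{adler} to $\theta\cdot X(z)$, $|\theta|=1$.

\begin{lemma}\label{lem:sup}
Let Assumptions~\ref{a:prior} and~\ref{a:data} hold.

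(a) Both $\sup_\X|\bar e|$ and $\sup_\X|\bar e_j|$, divided by $\sqrt{2DL}$, tend to $1$ in probability.

(b) For fixed $\rho>0$, the supremum of $|\bar e(x)-\bar e(x')|$ over $x,x'\in\X$ with $|x-x'|\le b^{1+\rho}$ tends to $0$ in probability.

(c) Let $0<\gamma'<\gamma<1$, and let $\Gamma\subset\X$ be a curve determined by the data. Then, w.h.p., if $\operatorname{diam}\Gamma\ge b^{1-\gamma}$, every unit vector $\theta$ satisfies $\min_\Gamma\theta\cdot\bar e\le-\sqrt{2\gamma'L}$.
\end{lemma}

\begin{proof}
In the variable $x/b$, inequality \eqref{eq:borell} gives the upper bound in (a). It also gives, w.h.p.,
\begin{equation}\label{eq:r}
\sup_\X|r|\le\sqrt{5D\epsilon L}.
\end{equation}
For (b), apply \eqref{eq:borell} to $b^{-\rho}(\bar e(b^{1+\rho}z)-\bar e(b^{1+\rho}z'))$ on the convex set where $|z-z'|\le1$. The supremum in (b) is then $O(b^\rho\sqrt L)$ w.h.p.

For (c), condition on the data. The curve contains at least $b^{-\gamma}/R$ points at mutual distances $\ge Rb$. At these points the values of $\theta\cdot G$ are i.i.d.\ $\mathcal N(0,1-\epsilon)$, so their minimum is at most $-(1-o(1))\sqrt{2(1-\epsilon)\gamma L}$ w.h.p. This holds simultaneously for all $\theta$ in a fixed $\epsilon$-net of the sphere. Adding $r$ and passing to an arbitrary $\theta$ costs at most $C\sqrt{\epsilon L}$. Now take $\epsilon$ small. The same argument with order $b^{-D}$ points gives the lower bound in (a).
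\end{proof}

By Lemma~\ref{lem:sup}(a), a bound $|e_j|\le\sqrt\beta\sigma$ that holds on all of $\X$ with nonvanishing probability has $\kappa\ge D$. No refinement of the uniform bound can therefore remove the state dimension from $\beta$.

\subsection{State-Feedback Nominal Controllers}
In this subsection $\U=\R^m$, and $u_{\mathrm{nom}}(t,x)$ is a fixed continuous function on $[0,T]\times\X$ that is Lipschitz in $x$, uniformly in $t$. Put $F=f+gu_{\mathrm{nom}}+d$ and $q=gg^\top p/|g^\top p|^2$, so that $p\cdot q=1$. For $j<n$, the derivative $h^{(j)}$ is a function $H_j(x)$ of the state. Let $\Phi(t,x)$ be the value of $h^{(n)}$ when $\dot x_n=F$. Expanding \eqref{eq:chain} gives
\[
h_{n+1}=h^{(n)}+\sum_{j<n}A_j(t)H_j(x),
\]
with $|A_j|\le C\varphi^{n-j}$ and $A_0\ge c_1\cdots c_n\varphi^n$. Consider the loops
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x_n&=F+\zeta+\lambda q,\\
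\lambda&=\Big[\xi-p\cdot\zeta-\Phi-\sum_{j<n}A_jH_j\Big]_+ .
\end{aligned}
\end{equation}
They satisfy $h^{(n)}=\Phi+p\cdot\zeta+\lambda$ and $h_{n+1}\ge\xi$, with equality when $\lambda>0$. We need three of them.
\begin{itemize}
\item The \emph{true} loop has $\zeta=0$ and $\xi$ as in \eqref{eq:xi}. It is \eqref{eq:sys} with the filter \eqref{eq:qp}.
\item The \emph{ideal} loop has $\zeta=0$ and $\xi=0$. It uses the exact model and no margin. We denote its solution by $\bar x$ and its multiplier by $\bar\lambda$.
\item The \emph{model} loop has $\zeta=-e$ and $\xi=0$. It is the ideal loop of the learned plant, and depends only on the data.
\end{itemize}

\begin{definition}\label{def:slide}
Suppose that $\bar x$ extends continuously to $[0,T]$, stays in the interior of $\X$, and has $p\ne0$ along it. The ideal loop \emph{clears} the boundary if $h(\bar x_1(T))>0$. It \emph{slides} if $\liminf_{t\to T}\bar\lambda(t)>0$. It \emph{slides in motion} if, in addition, $\dot{\bar x}(T^-)\ne0$.
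\end{definition}

These are events determined by $d$. Sliding means that the nominal controller is still pressing against the constraint at the deadline. The next two lemmas show that, in these cases, the diverging gain does not amplify small perturbations.

\begin{lemma}\label{lem:chain}
Let $y_1=y$ and $y_{i+1}=\dot y_i+c_i\varphi y_i$ for $i=1,\dots,n$.

(a) Suppose that $|y_{n+1}|\le\Xi$ on $[t_1,t')\subset[0,T)$ and $|y_i(t_1)|\le Y$ for $i\le n$. Put $c=\frac12\min c_i$ and $W(t)=\Xi+Y\exp(-c\int_{t_1}^t\varphi)$. Then, on $[t_1,t')$,
\[
|y_{j+1}|+|y^{(j)}|\le C\varphi^{j-n}W,\qquad 0\le j\le n,
\]
where $C$ does not depend on $\Xi$, $Y$ or $t'$.

(b) For each $K\ge1$ there is $K'$ with the following property. Suppose that, on a closed interval $I$, we have $\varphi_*\le\varphi\le K\varphi_*$, $|y_i|\le K\Xi\varphi_*^{i-n-1}$ for $i\le n$, and $y_{n+1}\le-\Xi/K<0$. If $\varphi_*|I|\ge K'$, then $y<0$ at the right end of $I$.
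\end{lemma}

\begin{proof}
(a) Let $W_i=\varphi^{i-n-1}W$. Near $T$,
\[
\dot W_i+c_i\varphi W_i\ge(c_i-c-n\dot\varphi/\varphi^2)W_{i+1}\ge\tfrac14c_iW_{i+1}.
\]
Away from $T$, all coefficients are bounded. The comparison lemma gives $|y_i|\le CW_i$ for $i=n,\dots,1$ in turn. Repeated use of $\dot y_i=y_{i+1}-c_i\varphi y_i$ writes $y^{(j)}$ as $\sum_{i\le j+1}O(\varphi^{j+1-i})y_i$, which gives the other bound.

(b) Put $z_i=y_i\varphi_*^{n+1-i}/\Xi$ and use the time $\varphi_*t$. Then $z_i'=z_{i+1}-c_i(\varphi/\varphi_*)z_i$. If $z_{i+1}\le-\delta$ from some instant on, then a time $\tau$ later
\[
z_i\le Ke^{-c_i\tau}-\delta(1-e^{-c_iK\tau})/(c_iK).
\]
Thus $z_i\le-\delta/(2c_iK)$ after a bounded delay. Apply this for $i=n,\dots,1$.
\end{proof}

\begin{lemma}\label{lem:stab}
Fix $d$ for which the ideal loop clears or slides. There are $C$, $\epsilon_0>0$ and $t_1<T$ with the following property. If $\zeta$ and $\xi$ are locally Lipschitz and bounded by $\epsilon\le\epsilon_0$, then the solution of \eqref{eq:loop} with $x(0)=\bar x(0)$ exists in $\X$ on $[0,T)$, and
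\[
|x-\bar x|\le C\epsilon,\qquad|\dot x|+\lambda\le C .
\]
In the sliding case, $\lambda>0$ on $[t_1,T)$, $h\to0$ as $t\to T$, and $\dot{\bar x}(T^-)$ exists.
\end{lemma}

\begin{proof}
Let $\mathcal T\subset\X$ be a compact neighborhood of $\bar x([0,T])$ on which $p\neq0$. For any $t_1<T$, the right-hand side of \eqref{eq:loop} is Lipschitz in $(x,\zeta,\xi)$ on $[0,t_1]\times\mathcal T$. Gronwall's inequality gives $|x-\bar x|+|\lambda-\bar\lambda|\le C\epsilon$ on $[0,t_1]$.

Suppose that the ideal loop clears. Near $(T,\bar x(T))$ the term $A_0h\ge C^{-1}\varphi^n$ dominates all others in \eqref{eq:loop}, so $\lambda=0$ there. Choose $t_1$ close to $T$ and apply Gronwall's inequality again.

Suppose that it slides. Choose $t_1$ such that $\bar\lambda$ is bounded below by a positive constant on $[t_1,T)$. There the ideal loop has $h_{n+1}=0$. By Lemma~\ref{lem:chain}(a), its $h^{(n)}$ tends to zero, so $\bar\lambda\to-\Phi(T,\bar x(T))$. In particular, $\bar\lambda$ is bounded and $\dot{\bar x}(T^-)$ exists.

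Let $[t_1,t')$ be the maximal interval on which $\lambda>0$ and $x$ is interior to $\mathcal T$. On it, $y=h(x_1)-h(\bar x_1)$ satisfies $y_{n+1}=\xi$, so Lemma~\ref{lem:chain}(a) gives $|y^{(n)}|\le C\epsilon$. From $h^{(n)}=\Phi+p\cdot\zeta+\lambda$ we obtain
\[
|\lambda-\bar\lambda|+|\dot x-\dot{\bar x}|\le C(\epsilon+|x-\bar x|).
\]
Gronwall's inequality bounds $|x-\bar x|$ and $|\lambda-\bar\lambda|$ by $C\epsilon$, with $C$ independent of $t'$. Hence $t'=T$ for small $\epsilon$. Finally, Lemma~\ref{lem:chain}(a) applied to $h$ gives $h\to0$.
\end{proof}

When the ideal loop slides, put $p_T=p(\bar x(T))$ and
\begin{equation}\label{eq:kstar}
\kappa^*=\Big(1-\frac1k\Big)\vartheta,\qquad\vartheta=\frac{|p_T|^2}{\|p_T\|_1^2}\in\Big[\frac1m,1\Big].
\end{equation}

\begin{theorem}\label{thm:feedback}
Let Assumptions~\ref{a:sys}--\ref{a:data} hold. Let $\U=\R^m$, let $u_{\mathrm{nom}}$ be a feedback as above, fix $x(0)$, and let $\beta$ have effective dimension $\kappa$.

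(i) From a safe start, the run is PTSf w.h.p.\ on the event that the ideal loop clears, or slides with $\kappa^*<\kappa$.

(ii) From a safe start, w.h.p.\ on the event that the ideal loop slides in motion with $\kappa^*>\kappa$, the run stays in $\X$ with a feasible QP and a bounded input, but $h<0$ at some time before $T$.

(iii) From any start and for every $\kappa\ge0$, the run recovers w.h.p.\ on the event that the ideal loop clears or slides.
\end{theorem}

\begin{proof}
We first replace the true trajectory by a curve that is independent of the error, and then prove the upper and the lower bound. Constants may depend on $d$ but not on $N$. Auxiliary exponents that depend on $d$ can be chosen rational. By splitting the event into countably many parts, we may treat them as fixed. All estimates hold w.h.p.\ on the event in question.

\emph{Step 1: an independent curve.} Put $\Xi=\bar\sigma\sqrt L\asymp b^\nu\sqrt L$. By Lemma~\ref{lem:sup}(a), the perturbations in the true and model loops are at most $C\Xi$. Lemma~\ref{lem:stab} thus applies to both, and it already proves (iii). It also proves (i) in the clearing case, because from a safe start $h(\bar x_1)$ is then positive on all of $[0,T]$.

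Suppose from now on that the ideal loop slides. Let $\hat x$ be the solution of the model loop if it exists in $\X$ on $[0,T)$ with speed at most $L$, and a constant curve otherwise. Then $\hat x$ depends only on the data and is $L$-Lipschitz. For every fixed $\rho\in(0,\nu-1)$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:close}
|x-\bar x|+|\hat x-\bar x|\le C\Xi\le b^{1+\rho}.
\end{equation}
Given the data, $Z(t)=\bar e(\hat x(t))$ is a centered Gaussian process with i.i.d.\ components of variance $1+o(1)$.

Let $M(t)=\exp(c_n\int_0^t\varphi)$, and define $t_N$ by $M(t_N)=b^{-1/2}$. Then $T-t_N\asymp L^{-1/(k-1)}$, so $p(x(t))\to p_T$ uniformly on $[t_N,T)$. By \eqref{eq:close} and Lemmas~\ref{lem:post}(a) and~\ref{lem:sup}(a,b), uniformly on that interval,
\begin{equation}\label{eq:xiZ}
\xi(t)/\bar\sigma=p_T\cdot Z(t)+|p_T|\sqrt{2\kappa L/\vartheta}+o(\sqrt L).
\end{equation}

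\emph{Step 2: proof of (i).} Choose $\kappa'$ with $1-1/k<\kappa'<\kappa/\vartheta$, and put
\[
\xi^\circ=\bar\sigma\big(p_T\cdot Z+|p_T|\sqrt{2\kappa'L}\big).
\]
Then $\xi\ge\xi^\circ$ on $[t_N,T)$, and $|\xi|+|\xi^\circ|\le C\Xi$ on $[0,T)$. From $h_{n+1}\ge\xi$ we get
\[
M(t)h_n(t)\ge h_n(0)+\int_0^tM\xi .
\]
The integral of $M(|\xi|+|\xi^\circ|)$ over $[0,t_N]$ is at most $C\Xi b^{-1/2}$, which tends to zero. Hence $h_n>0$ on $[0,t_N]$, and $M(t)h_n(t)\ge\int_0^tM\xi^\circ$ for $t\ge t_N$. The last integral is nonnegative provided that
\begin{equation}\label{eq:avg}
\sup_{T/2\le t<T}|\bar Z(t)|\le\sqrt{2\kappa'L},\qquad\bar Z(t):=\frac{\int_0^tMZ}{\int_0^tM}.
\end{equation}

To prove \eqref{eq:avg}, condition on the data and put $t_b=T-b^{1/k}$. The components of $\bar Z$ have variance at most $1+o(1)$, and $\dot{\bar Z}=(Z-\bar Z)M/\int_0^tM$. Since $\varphi$ is increasing and at least $1$, we have $M(t)/\int_0^tM\le C\varphi(t)$ for $t\ge T/2$. So $\bar Z$ satisfies the hypotheses of \eqref{eq:borell} in the time $\int\varphi$. In this time, $[T/2,t_b]$ has length $O(b^{1/k-1})$. By Lemma~\ref{lem:post}(a), $Z$ satisfies the same hypotheses in the time $Lt/b$, in which $[t_b,T)$ has length $Lb^{1/k-1}$.

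Since $\kappa'>1-1/k$, inequality \eqref{eq:borell} bounds both $|\bar Z|$ on $[T/2,t_b]$ and $|Z|$ on $[t_b,T)$ by $\sqrt{2\kappa'L}$. For $t>t_b$, the vector $\bar Z(t)$ is an average of $\bar Z(t_b)$ and of values of $Z$ on $[t_b,t]$. This proves \eqref{eq:avg}.

Thus $h_n\ge0$ on $[0,T)$. By \eqref{eq:chain} and the safe start, $h_{n-1},\dots,h_1$ are nonnegative as well.

\emph{Step 3: proof of (ii).} Choose $\kappa/\vartheta<\gamma'<\gamma<1-1/k$, and decrease $\rho$ so that $\rho<k(1-\gamma)-1$. Put $\tau=Lb^{1-\gamma}$. Because $\dot{\bar x}(T^-)\ne0$, estimate \eqref{eq:close} shows that the curve $\hat x([T-2\tau,T-\tau])$ has diameter at least $b^{1-\gamma}$. Lemma~\ref{lem:sup}(c) gives $t_*\in[T-2\tau,T-\tau]$ with
\[
p_T\cdot Z(t_*)\le-|p_T|\sqrt{2\gamma'L}.
\]

Let $I=[t_*,t_*+b^{1+\rho}/L]$. By Lemma~\ref{lem:sup}(b), $Z$ changes by $o(1)$ on $I$. The filter is active there by Lemma~\ref{lem:stab}, so \eqref{eq:xiZ} gives $h_{n+1}=\xi\le-\Xi/C$ on $I$.

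Now apply Lemma~\ref{lem:chain}(a) to $h$ on $[t_1,T)$. On $I$, the contribution of the initial values is at most $C\exp(-\tau^{1-k}/C)=o(\Xi)$, so $|h_i|\le C\Xi\varphi^{i-n-1}$. Moreover, $\varphi\asymp\tau^{-k}$ on $I$, and
\[
\tau^{-k}|I|=b^{1+\rho-k(1-\gamma)}L^{-k-1}\to\infty .
\]
Lemma~\ref{lem:chain}(b) shows that $h<0$ at the end of $I$. The remaining claims of (ii) are contained in Lemma~\ref{lem:stab}.
\end{proof}

For the gain used in \cite{huang}, every $\kappa>\frac12$ is therefore sufficient in the clearing and sliding cases, whatever $m$ and $n$ are. Some growth of $\beta$ is also necessary. A fixed Gaussian quantile has $\kappa=0$, so on the event of sliding in motion it fails with probability tending to one, even though the model converges to the truth. Part (iii) reflects the known rejection of bounded disturbances by blow-up gains \cite{song}.

\begin{remark}
Step 2 uses the margin only on $[t_N,T)$, whose length is of order $1/\log N$ for $k=2$. Before $t_N$, it can be omitted. Step 3 uses only an upper bound on the margin. It therefore applies to every locally Lipschitz time-varying margin between $0$ and $\|p\|_1\sqrt\beta\sigma$.
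\end{remark}

\begin{remark}
The violations in (ii) are shallow. Lemma~\ref{lem:chain}(a) gives $h\ge-C\Xi\varphi^{-n}$ on $[t_1,T)$ for every $\kappa$. The threshold concerns the exact constraint $h\ge0$, as posed in \cite{huang}.
\end{remark}

\subsection{Causal Nominal Controllers}
The guarantee in \cite{huang} does not restrict the nominal controller, so we now let it have memory. It may then read the exact value of $d$ along its past trajectory and act on this information. The functions $\mu$ and $\sigma$ in the filter remain those of the offline data.

\begin{definition}\label{def:causal}
A nominal controller is \emph{causal} if its output at time $t$ depends only on the data, an independent random seed and the state history on $[0,t]$. We stop the closed loop at $T$, or earlier if it leaves $\X$, the QP becomes infeasible, or the length of the trajectory reaches $L$. We require the stopped trajectory to be uniquely and measurably determined for every $C^1$ function $d$.
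\end{definition}

Only one consequence of this definition is used. With the data and the seed fixed, changing $d$ outside a neighborhood of the closure of the stopped trajectory does not change that trajectory. If $\U$ is bounded, the speed is bounded in terms of $\sup_\X|d|$, so w.h.p.\ the length $L$ is never reached.

\begin{theorem}\label{thm:causal}
Let Assumptions~\ref{a:sys}--\ref{a:data} hold, and let $\beta$ have effective dimension $\kappa$.

(i) Let $\kappa>1$. Allow any input set, any finite family of barriers, and any gains and causal nominal controllers, which may depend on $N$. Then, w.h.p., $|e|\le\sqrt\beta\sigma$ along the stopped trajectory. From a safe start, all barriers then remain nonnegative along it.

(ii) Let $\kappa<1$ and $m\ge2$. Take $f=0$, $g=I$, $h=x_{1,1}$, $\X=[-1,1]^D$ and $\U=\R^m$, and fix any $n$, $T$, $k$, $\alpha$ and gains. There are a safe start and causal nominal controllers such that, w.h.p., the run stays in $\X$ with a feasible QP and $|u+\mu|\le2$, but $h<0$ at some time before $T$.
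\end{theorem}

\begin{proof}
(i) Fix $\kappa'\in(1,\kappa)$. By Lemma~\ref{lem:post}(b), we may assume that $d=\mu+\bar\sigma(G+r)$, with $G$ and $r$ independent of the data and the seed. Cover $\X$ by a grid of cubes of side $b$. Call a cube $\mathcal Q$ \emph{bad} if $\sup_{\mathcal Q\cap\X}|G|>\sqrt{2\kappa'L}$. By \eqref{eq:borell}, this has probability at most $b^{\kappa'-o(1)}$.

Let $V_{\mathcal Q}$ be the event that the stopped trajectory has distance at most $(R+2)b$ from $\mathcal Q$. We claim that $V_{\mathcal Q}$ is independent of $G|_{\mathcal Q}$. Let $\phi$ be smooth, equal to $0$ within distance $Rb$ of $\mathcal Q$, and equal to $1$ beyond distance $(R+1)b$. Put
\[
d'=\mu+\bar\sigma(\phi G+r).
\]
If the trajectory for either $d$ or $d'$ has distance greater than $(R+2)b$ from $\mathcal Q$, then the two trajectories coincide. So $V_{\mathcal Q}$ is the same event for $d$ and for $d'$. The data, the seed and $d'$ are jointly independent of $G|_{\mathcal Q}$, which proves the claim.

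A curve of length at most $L$ comes within distance $(R+2)b$ of at most $C_RL/b$ cubes. The probability of entering a bad cube is therefore at most
\[
\sum_{\mathcal Q}\Pr(V_{\mathcal Q})\Pr(\mathcal Q\text{ is bad})\le C_RL\,b^{\kappa'-1-o(1)}\to0 .
\]
With \eqref{eq:r}, we get $|\bar e|\le\sqrt{2\kappa'L}+\sqrt{5D\epsilon L}$ along the trajectory. For small $\epsilon$, this is less than $\sqrt\beta\sigma/\bar\sigma$. Then $\xi\ge0$ in \eqref{eq:xi} for every barrier, and \eqref{eq:chain} gives $h\ge0$.

(ii) The controller will scan the boundary for a large error and return to it at the deadline. Start from $x_{1,1}=y_0>0$, with all other coordinates zero. This start is safe because the derivatives of $\varphi$ are nonnegative. Use
\[
u_{\mathrm{nom}}=-\mu(x)+(-1,v(t),0,\dots,0),\qquad|v|\le1 ,
\]
with $v=0$ before $T-\theta$, where $\theta=L^{-2/(k-1)}$. Let $z^{(n)}=v$ with zero initial values. Let $P(t)\in\R^D$ have coordinates $P_{i,2}=z^{(i-1)}$ and all other coordinates zero. Note that $P\to0$ uniformly.

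We work on the event $\sup_\X(|e|+|\xi|)\le C\Xi$, where $\Xi=\bar\sigma\sqrt L$, which holds w.h.p. The filter changes only $u_1$, and $h^{(n)}=-1+e_1+\lambda$. For small $y_0$, we have $\lambda(0)>0$. While $\lambda>0$, Lemma~\ref{lem:chain}(a) gives
\[
|h^{(j)}|\le C\Big(\Xi+y_0\exp\Big(-c\int_0^t\varphi\Big)\Big),\qquad j\le n .
\]
Hence, for small $y_0$, the multiplier $\lambda$ stays in $[\frac12,\frac32]$. The other channels differ from $P$ only through the forcing $e$. So the run stays in $\X$ and $|u+\mu|\le2$. Since $\int_0^{T-\theta}\varphi\asymp L^2$, we also have
\begin{equation}\label{eq:plan}
|x(t)-P(t)|\le C\Xi\quad\text{on }[T-\theta,T).
\end{equation}

Apply $v=1$ on the scanning interval $[T-\theta,T-\theta+\theta^{n+1}]$. On it, $P$ traces a deterministic curve of diameter at least $\theta^{n+1}=b^{o(1)}$. The controller reads $e_1(x)=\dot x_{n,1}-u_1-\mu_1(x)$ from its record and selects the first time $t_*$ in this interval at which $e_1(x)$ is least. Fix $\gamma'\in(\kappa,1)$. By \eqref{eq:plan} and Lemma~\ref{lem:sup}(b,c), w.h.p.,
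\[
\bar e_1(x(t_*))\le-\sqrt{2\gamma'L}+o(1).
\]

In the remaining time, which is at least $\theta/2$, choose $v$ so that $P(T)=P(t_*)$. Both endpoints have size $O(\theta^{n+1})$. Hermite interpolation therefore achieves this with $|v|\le C\theta^{n+1}\theta^{-n}\le1$.

Fix $\rho\in(0,\nu-1)$, and put $\tau=b^{1+2\rho}$ and $I=[T-2\tau,T-\tau]$. On $I$, we have $|x(t)-x(t_*)|\le C(\Xi+\tau)\le b^{1+\rho}$. Lemma~\ref{lem:sup}(b) and $\gamma'>\kappa$ give $h_{n+1}=\xi\le-\Xi/C$ there. Also, $|h_i|\le C\Xi\varphi^{i-n-1}$ on $I$ by Lemma~\ref{lem:chain}(a), and $\varphi|I|\asymp\tau^{1-k}\to\infty$. Lemma~\ref{lem:chain}(b) gives $h<0$ at the end of $I$.
\end{proof}

Theorem~\ref{thm:causal}(i) retains the feasibility and domain conditions of \cite{huang}, and replaces the state dimension by any number greater than $1$. Part (ii) shows that the restriction on the nominal controller in Theorem~\ref{thm:feedback} cannot be dropped. For $k=2$, a controller with memory doubles the worst-case threshold.

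\begin{remark}
Both theorems are asymptotic and do not supply a numerical multiplier for a given data set. They also do not cover the squared exponential kernel used in the simulation of \cite{huang}. Its samples are analytic, so they have no nontrivial independent component of finite range as in Lemma~\ref{lem:post}(b).
\end{remark}

\section{Examples}\label{sec:examples}
The first example shows that the threshold $\frac12$ is attained. Take $m\ge2$, $f=0$, $g=I$, $h=x_{1,1}$, $k=2$, and the constant command $u_{\mathrm{nom}}=(-1,1,0,\dots,0)$. Start as in the proof of Theorem~\ref{thm:causal}(ii), and let $\X$ be a cube that is large relative to $T$.

Suppose that $\sup_\X|d|\le\frac14$. This event has positive probability, which tends to one as $S_0\to0$. While the ideal filter is active, Lemma~\ref{lem:chain}(a) gives $|h^{(n)}|\le Cy_0$. For small $y_0$, it follows that $\bar\lambda=1-d_1+h^{(n)}\ge\frac12$ throughout. In addition, $\dot{\bar x}_{n,2}\ge\frac34$. The ideal loop thus slides in motion with $\vartheta=1$. Conditionally on this event, the probability of PTSf tends to one for $\kappa>\frac12$ and to zero for $\kappa<\frac12$, for every order $n$.

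The second example is the two-link manipulator of \cite{huang}, with $m=n=2$, $k=2$ and the barrier $h=\pi/2-x_{1,1}-x_{1,2}$. Here $\vartheta=\frac12$. Under Assumptions~\ref{a:prior} and~\ref{a:data}, the results compare as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Guarantee & $\kappa$ above & Relative margin\\
\hline
Uniform error bound & $4$ & $1$\\
Causal nominal, bounded input & $1$ & $1/2$\\
Nominal feedback, sliding & $1/4$ & $1/4$\\
\hline
\end{tabular}
\end{center}
The last entry cannot be lowered when the arm slides in motion. For a sliding manipulator with $m$ joints, the margin is smaller than that of the best uniform bound by an asymptotic factor between $2\sqrt m$ and $2m$.

\section{Conclusions}\label{sec:conclusion}
For Mat\'ern models learned from a fine grid, the leading term of the confidence multiplier in a prescribed-time safety filter need not grow with the state dimension. The worst-case effective dimension is $1$ for causal nominal controllers with trajectories of bounded length. It is $(1-1/k)\vartheta$ for a Lipschitz feedback whose ideal loop slides in motion, so a slower blow-up of the gain requires a smaller margin. Behavior exactly at these thresholds, and the exact threshold for feedback loops that neither clear nor slide in motion, remain open.

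\begin{thebibliography}{16}
\bibitem{abel} I.~Abel, D.~Steeves, M.~Krsti\'c, and M.~Jankovi\'c, ``Prescribed-time safety design for strict-feedback nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~3, pp.~1464--1479, 2024.
\bibitem{song} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krsti\'c, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.
\bibitem{huang} T.-Y.~Huang, S.~Zhang, X.~Dai, A.~Capone, V.~Todorovski, S.~Sosnowski, and S.~Hirche, ``Learning-based prescribed-time safety for control of unknown systems with control barrier functions,'' arXiv:2403.08054, 2024.
\bibitem{lederer} A.~Lederer, J.~Umlauft, and S.~Hirche, ``Uniform error bounds for Gaussian process regression with application to safe control,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~32, 2019.
\bibitem{jagtap} P.~Jagtap, G.~J.~Pappas, and M.~Zamani, ``Control barrier functions for unknown nonlinear systems using Gaussian processes,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020, pp.~3699--3704.
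\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~M.~Kakade, and M.~W.~Seeger, ``Information-theoretic regret bounds for Gaussian process optimization in the bandit setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, pp.~3250--3265, 2012.
\bibitem{fiedler} C.~Fiedler, C.~W.~Scherer, and S.~Trimpe, ``Practical and rigorous uncertainty bounds for Gaussian process regression,'' arXiv:2105.02796, 2021.
\bibitem{wang} W.~Wang, R.~Tuo, and C.~F.~J.~Wu, ``On prediction properties of kriging: Uniform error bounds and robustness,'' \emph{J. Amer. Statist. Assoc.}, vol.~115, no.~530, pp.~920--930, 2020.
\bibitem{teutsch} J.~Teutsch, O.~Molodchyk, M.~Leibold, T.~Faulwasser, and A.~Lederer, ``On uniform error bounds for kernel regression under non-Gaussian noise,'' arXiv:2605.09757, 2026.
\bibitem{khojasteh} M.~J.~Khojasteh, V.~Dhiman, M.~Franceschetti, and N.~Atanasov, ``Probabilistic safety constraints for learned high relative degree system dynamics,'' arXiv:1912.10116, 2019.
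\bibitem{prajapat} M.~Prajapat, J.~K\"ohler, A.~Lahr, A.~Krause, and M.~N.~Zeilinger, ``Finite-sample-based reachability for safe control with Gaussian process dynamics,'' arXiv:2505.07594, 2025.
\bibitem{leadbetter} M.~R.~Leadbetter, G.~Lindgren, and H.~Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem{stein} M.~L.~Stein, \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.
\bibitem{sollich} P.~Sollich and C.~K.~I.~Williams, ``Using the equivalent kernel to understand Gaussian process regression,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~17, 2004.
\bibitem{furrer} R.~Furrer, M.~G.~Genton, and D.~Nychka, ``Covariance tapering for interpolation of large spatial datasets,'' \emph{J. Comput. Graph. Statist.}, vol.~15, no.~3, pp.~502--523, 2006.
\bibitem{adler} R.~J.~Adler and J.~E.~Taylor, \emph{Random Fields and Geometry}. Springer, 2007.
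\end{thebibliography}
\end{document}
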